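# A Cube-Root Law for Sampled Convex Programs with Biconvex Constraints and Prokhorov Ambiguity about a Gaussian

Claude

*Autonomous unpublished manuscript*

***Abstract*—A chance constraint that must hold over a Prokhorov ball of radius $r$ is usually approximated by enforcing the constraint on a ball around every sample. We determine the price of using the samples alone, when the constraint is convex separately in the decision and in the $m$-dimensional uncertainty. For the central distribution $\mathcal N(0,s^2I)$, with all parameters but $m$ fixed, the worst-case sample size of the sampled convex program is $\exp\big((\tfrac34+o(1))(r/s)^{4/3}m^{1/3}\big)$. The upper bound holds for every density whose logarithm has Hessian bounded by $s^{-2}$. For a Gaussian center, we also show that inflating the samples by a fixed factor $\sigma>1$ removes the dependence on $m$. For small risk levels, $\sigma$ near one and $m$ large, the resulting sample size is optimal up to an absolute constant among all adaptive methods that evaluate the constraint at individual points, on programs that are robustly feasible over the correspondingly inflated ball.**

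***Index Terms*—Chance constraints, scenario approach, sample complexity, lower bounds, reverse isoperimetry.**

## I. Introduction

We study the *ambiguous chance constrained program* (ACCP)

$$\begin{aligned}\text{minimize}\quad&c^\top x\\ \text{subject to}\quad&x\in\mathcal X,\\ &\mathbb P\{f(x,\delta)\le0\}\ge1-\epsilon\quad\forall\,\mathbb P\in\mathcal P.\end{aligned}\tag{1}$$

The set $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $f:\mathcal X\times\mathbb R^m\to\mathbb R$ is closed and convex in $x$. The ambiguity set $\mathcal P$ is a ball of radius $r$ about a known distribution $\mathbb P_0$.

Tseng, Bitar and Tang [1] analyze two random approximations of (1), both built from independent samples $\delta_1,\dots,\delta_N$ of $\mathbb P_0$. The first is the *sampled convex program* (SCP)

$$\text{minimize } c^\top x\quad\text{subject to}\quad x\in\mathcal X,\quad f(x,\delta_i)\le0,\quad i=1,\dots,N.\tag{2}$$

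The second is the *robust sampled convex program* (RSCP) of Erdoğan and Iyengar [2], which imposes the constraint at every point within distance $r$ of a sample. For a Prokhorov ball, [1] shows that RSCP needs only $O(n/(\epsilon-r))$ samples at a fixed confidence level. For SCP, it gives up the Prokhorov metric and treats four other distances.

Without further structure this cannot be avoided. A dense open set of arbitrarily small probability escapes sampling, although a small displacement moves all the mass into it. Convexity of $f$ in $\delta$ excludes such violation sets. It is also a case in which an alternative to RSCP is needed, since checking a single robust constraint then means maximizing a convex function over a ball. We therefore ask how much of the RSCP guarantee survives when the balls are replaced by points.

### A. Contribution and Organization

Section II determines the exponent of the sample size of SCP for a Gaussian center, including its leading constant. It grows as $m^{1/3}$. The Gaussian is asymptotically the worst center of its smoothness, and the same order of growth occurs for every smooth, strongly log-concave center of bounded condition number.

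Section III treats Gaussian centers and samples of inflated variance. It gives a dimension-free guarantee and, in the parameter range of Theorem 3, a matching lower bound for all methods based on point evaluations. Section IV concludes. All proofs are in the Appendix.

### B. Notation

Throughout, $m\ge2$ and $\|\cdot\|$ is the Euclidean norm. We write $A^t$ for the set of points at distance less than $t$ from $A$, and $t_+:=\max(t,0)$. The standard normal density and upper tail function are $\varphi$ and $G$. We fix $0<r<\epsilon<1$ and put $\eta:=\epsilon-r$. Solutions and algorithms are assumed measurable.

## II. Sampling from the Central Distribution

### A. Ambiguity Set

Let $\mathbb P_0$ have a density, and let $\mathcal P=\{\mathbb P:\rho_p(\mathbb P,\mathbb P_0)\le r\}$, where

$$\rho_p(\mathbb P,\mathbb Q):=\inf\{t>0:\mathbb P\{A\}\le\mathbb Q\{A^t\}+t\text{ for all Borel }A\}.$$

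Denote the feasible set of (1) by $\mathcal X_\epsilon^r$, and the violation set of $x$ by $A_x:=\{\delta:f(x,\delta)>0\}$. We use the following standard description of feasibility.

**Assumption 1.** For every finite, possibly empty, collection of samples, the feasible set of (2) has nonempty interior, and (2) has exactly one minimizer.

**Assumption 2.** For each $x\in\mathcal X$, the function $f(x,\cdot)$ is convex.

**Lemma 1.** Under Assumption 2, a point $x\in\mathcal X$ lies in $\mathcal X_\epsilon^r$ if and only if $\mathbb P_0\{A_x^r\}\le\eta$.

### B. Perturbed Risk Level

We rely on the following result of [3], in the explicit form of [4] (see also [1, Corollary 1]). The non-strict inequality follows from continuity of the binomial bound in $\alpha$.

**Theorem 1.** Let Assumption 1 hold, and let $\alpha,\beta\in(0,1)$. If $\hat x$ solves (2) for $N\ge\frac2\alpha(n+\ln\beta^{-1})$ independent samples of a distribution $\mathbb Q$, then $\mathbb Q\{A_{\hat x}\}\ge\alpha$ with probability at most $\beta$.

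Let $\mathcal A$ be the family of complements of closed convex subsets of $\mathbb R^m$. Restricting the perturbed risk level of [1] to this family gives

$$\nu:=\inf\big\{\mathbb P_0\{A\}:A\in\mathcal A,\ \mathbb P_0\{A^r\}>\eta\big\}.\tag{3}$$

Let $N^*$ be the least $N$ such that, for every program satisfying Assumptions 1 and 2, SCP with $N$ samples of $\mathbb P_0$ returns a point of $\mathcal X_\epsilon^r$ with probability at least $1-\beta$.

**Lemma 2.** If $\nu>0$, then

$$\frac{1-\eta}{\nu}\ln\beta^{-1}\le N^*\le\Big\lceil\frac2\nu\big(n+\ln\beta^{-1}\big)\Big\rceil.$$

### C. Probabilistic Guarantees for SCP

Call $\mathbb P_0$ *smooth at scale $s$* if its density is $e^{-V}$, where $V\in C^2(\mathbb R^m)$ and $-s^{-2}I\preceq\nabla^2V\preceq s^{-2}I$. This includes $\mathcal N(0,s^2I)$ and does not require log-concavity. Put $a:=r/s$ and

$$\Lambda:=\max_{0\le u<1}\Big\{\frac{(a+u\sqrt m)^2}{2}+\frac m2\ln(1-u^2)\Big\}.$$

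Appendix B shows that

$$\tfrac34a^{4/3}m^{1/3}\le\Lambda\le\tfrac34a^{4/3}m^{1/3}+\tfrac12a^2.\tag{4}$$

Our main result identifies $\Lambda$ as the exponent of the perturbed risk level.

**Theorem 2.** Let $\mathbb P_0$ be smooth at scale $s$, and let $a\le\sqrt m$.

(a) With $\ell:=\ln(2/\eta)$,
$$\ln\nu^{-1}\le\Lambda+15\sqrt{\Lambda\ell}+8\ell.$$

(b) If $\mathbb P_0=\mathcal N(0,s^2I)$, then, for a constant $C$ depending only on $\eta$,
$$\ln\nu^{-1}\ge\Lambda-C(1+\sqrt\Lambda).$$

(c) If $\nabla^2V\succeq(\kappa s^2)^{-1}I$, then $\ln\nu^{-1}\ge c_0m^{1/3}$ for all $m\ge m_0$. The constants $c_0>0$ and $m_0$ depend only on $a$, $\kappa$ and $\eta$.

The proof occupies Appendices C and D. The condition $a\le\sqrt m$ says that $r$ is at most the typical length of a sample of $\mathcal N(0,s^2I)$. Combining the theorem with Lemma 2 gives the sample size.

**Corollary 1.** Let $\mathbb P_0=\mathcal N(0,s^2I)$, and fix $n$, $\beta$ and $\eta$. Then $\ln N^*=\Lambda+O(1+\sqrt\Lambda)$, uniformly over $m$ and $a\le\sqrt m$. In particular, for fixed $a$,

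$$N^*=\exp\Big(\tfrac34a^{4/3}m^{1/3}+O(m^{1/6})\Big).$$

Thus the dimension-free guarantee for RSCP does not extend to SCP, even at the cost of a polynomial factor in $m$. The failure already occurs with one decision variable and a piecewise affine, jointly convex $f$. On the other hand, the number of samples needed is far from exponential in $m$. Table I lists some values of the leading exponent.

**TABLE I.** The exponent $\Lambda$.

| $m$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| $r=s$ | 2.0 | 3.8 | 7.8 | 16.5 |
| $r=2s$ | 5.5 | 10.2 | 20.3 | 42.1 |

### D. Comparison with the Literature

The SCP guarantees in [1], [5] concern divergence balls, for which the geometry of the violation set plays no role. The Prokhorov guarantees in [1], [2] require robust constraints. Calafiore [6] certifies the Wasserstein robustness of a scenario solution after it has been computed, using the distances from the samples to the violation set. Corollary 1 instead gives the sample size needed in advance.

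The closest geometric result is Ball's bound $4m^{1/4}$ on the Gaussian perimeter of a convex set [7]. Nazarov [8] showed that its order is sharp; see [9] for a recent account. For a Gaussian center it yields the additive estimate

$$\mathbb P_0\{A^r\}\le\mathbb P_0\{A\}+4am^{1/4},\qquad A\in\mathcal A.$$

This says nothing about $\nu$ once $4am^{1/4}\ge\eta$, and a better constant would only move that threshold. Since $a^{4/3}m^{1/3}=(am^{1/4})^{4/3}$, Theorem 2 describes the regime beyond it. We know of no earlier determination of this exponent.

Two ideas come from [8]. Our examples are Nazarov's random polytopes with different parameters, and his perimeter bound also combines radial and normal displacements. We merge these displacements into one injective map and replace the radial field by $\nabla V$. This gives the sharp constant and covers non-Gaussian centers.

## III. Sampling from an Inflated Distribution

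In this section, $\mathbb P_0=\mathcal N(0,s^2I)$, $a=r/s$, and $\mathbb Q_\sigma:=\mathcal N(0,\sigma^2s^2I)$ for $\sigma>1$. Nemirovski and Shapiro [10] amplify scenarios to reduce the dependence of the sample size on the risk level, and [11] uses scaling for the same purpose. Here amplification takes the place of the balls in RSCP.

### A. Probabilistic Guarantees for Inflated SCP

**Proposition 1.** Every $A\in\mathcal A$ satisfies $\mathbb P_0\{A^r\}\le\Gamma\,\mathbb Q_\sigma\{A\}$, where

$$\Gamma:=\sup_{b\in\mathbb R}\frac{G(b-a)}{G(b/\sigma)}\le\sigma\exp\Big(\frac{a^2}{2(\sigma^2-1)}\Big).$$

Consequently, under Assumptions 1 and 2, SCP with $N\ge\frac{2\Gamma}{\eta}(n+\ln\beta^{-1})$ samples of $\mathbb Q_\sigma$ returns a point of $\mathcal X_\epsilon^r$ with probability at least $1-\beta$.

Halfspaces show that $\Gamma$ is the best constant in the first inequality. The proof, in Appendix E, integrates Nazarov's facet inequality (see [8], [12]) along a suitable motion of the facets.

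By translation and averaging, the proposition also holds for any mixture of the distributions $\mathcal N(z,s^2I)$, with each component inflated about its own mean. For a Gaussian kernel density estimate, this amounts to widening the bandwidth by the factor $\sigma$.

### B. Sample Size Requirements

Inflation makes the solution more conservative, and $\Gamma$ grows rapidly as $\sigma$ decreases to one. We now show that no choice of evaluation points avoids this trade-off.

Let $B_\sigma$ be the closed ball of radius $\sigma s\sqrt{m-1}$ about the origin. Consider the programs that satisfy Assumption 2, satisfy Assumption 1 for samples in $B_\sigma$, and have a feasible robust counterpart over $B_\sigma$.

A *method* knows all the data except $f$. It selects $N$ points $z\in\mathbb R^m$, adaptively and possibly at random, observes the whole function $f(\cdot,z)$ at each, and returns $\hat x\in\mathcal X$. Let $N^\circ$ be the least $N$ for which some method achieves $\hat x\in\mathcal X_\epsilon^r$ with probability at least $3/4$ on every such program, or $\infty$ if there is none.

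**Theorem 3.** Put $E:=\exp\big(a^2/(2(\sigma^2-1))\big)$.

(a) If $\eta\le1/8$, $(\sigma-1)\sqrt{m-1}\ge a$ and $\sigma^2-1\le a/\sqrt{2\ln(n/\eta)}$, then
$$N^\circ\ge\frac{nE}{288\,\eta}.$$

(b) For fixed $a,\sigma,\eta$ and all sufficiently large $m$,
$$N^\circ\le\frac{5\sigma(n+2)E}{\eta}.$$
This is achieved by an SCP whose cost never exceeds that of the robust counterpart over $B_\sigma$.

The proof is in Appendix F. When both parts apply and $\sigma\le2$, they agree up to an absolute constant. The lower bound places no requirement on cost. It hides random facets from the queries, an idea also used in convexity testing [13].

Part (a) also separates balls from points. Fix $n$, $a$ and $\eta\le1/8$, and take $\sigma=1+t/\sqrt{m-1}$ for a large constant $t$. A sampled ball of radius $r$ then leaves $B_\sigma$ with probability at most $\eta/2$. After omitting such balls, RSCP solves the programs of Appendix F with $O(n/\eta)$ samples. Every method based on points needs $\exp\big((a^2/(4t)-o(1))\sqrt m\big)$ evaluations.

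## IV. Conclusion

For biconvex constraints and a Gaussian center, we have found the exponent of the sample size that SCP needs under Prokhorov ambiguity. In the range of Theorem 3, we have also found how many point evaluations a given inflation requires.

For fixed $a$, the polytopes behind Theorem 2(b) are defined by $\exp(\Theta(m^{2/3}))$ inequalities. We leave open the exponent for constraints with short descriptions, such as linear matrix inequalities of polynomial size. We also do not determine the lower-order term in Corollary 1.

## Appendix

### A. Proofs of Lemmas 1 and 2

Lemma 1 is immediate if $A_x$ is empty. Otherwise $A=A_x$ is nonempty and open, and it suffices to show that

$$\sup_{\mathbb P\in\mathcal P}\mathbb P\{A\}=\min\big(1,\mathbb P_0\{A^r\}+r\big).$$

For the upper bound, let $t\downarrow r$ in the definition of $\rho_p$. The points at distance exactly $r$ from $A$ form a Lebesgue null set.

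For the lower bound, move each point of $A^r$ by less than $r$ to a point of a fixed countable dense subset of $A$. Also move mass $\min(r,1-\mathbb P_0\{A^r\})$ from outside $A^r$ into $A$. The resulting distribution belongs to $\mathcal P$ and attains the bound.

The upper bound in Lemma 2 follows from Lemma 1 and Theorem 1 with $\alpha=\nu$. For the lower bound, note that every $A\in\mathcal A$ is a countable union of open halfspaces. With unit vectors $\theta_i$,

$$A=\bigcup_i\{y:\theta_i^\top y>b_i\},\qquad A^r=\bigcup_i\{y:\theta_i^\top y>b_i-r\}.\tag{5}$$

By monotone convergence, the infimum in (3) may be restricted to finite unions. Given a finite union with $\mathbb P_0\{A^r\}>\eta$, take

$$\mathcal X=[0,\infty)^n,\qquad c=(1,\dots,1),\qquad f(x,\delta)=\max_i(\theta_i^\top\delta-b_i)-x_1.$$

Both assumptions hold. If no sample falls in $A$, then SCP returns $0\notin\mathcal X_\epsilon^r$. Hence $(1-\nu)^{N^*}\le\beta$. Halfspaces show that $\nu\le\eta$, so $-\ln(1-\nu)\le\nu/(1-\eta)$. This proves the lower bound. ∎

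In the remaining appendices we divide $\delta$ by $s$. Thus $s=1$, the neighborhood $A^r$ becomes $A^a$, and $\eta$ is unchanged.

### B. Properties of the Exponent

The function defining $\Lambda$ has derivative $a\sqrt m-mu^3/(1-u^2)$. Its maximizer $u$ therefore satisfies

$$a=\frac{\sqrt m\,u^3}{1-u^2},\qquad B:=a+u\sqrt m=\frac{\sqrt m\,u}{1-u^2}.\tag{6}$$

It follows that $d\Lambda/da=B\ge(am)^{1/3}$, and integration gives the lower bound in (4). Since $\ln(1-u^2)\le-u^2-u^4/2$, we also have

$$\Lambda\le\tfrac12a^2+\max_{u\ge0}\big(au\sqrt m-\tfrac14mu^4\big),$$

which is the upper bound.

For $\lambda>-1$, define

$$v(\lambda):=2\lambda+\lambda^2,\qquad\psi(\lambda):=\tfrac12v(\lambda)-\ln(1+\lambda).$$

Let $\lambda_*:=(1-u^2)^{-1/2}-1$ and $v_*:=v(\lambda_*)=u^2/(1-u^2)$. Substituting $a=\sqrt m\,uv_*$ and $v_*=u^2+u^2v_*$ gives

$$\Lambda=\frac{(1+v_*)a^2}{2v_*}+m\psi(\lambda_*).\tag{7}$$

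If $a\le\sqrt m$, then (6) gives $u\le0.76$. Since also $\psi(\lambda)\ge\lambda^2/2$, we obtain

$$0<\lambda_*\le\tfrac35,\qquad m\lambda_*^2\le2\Lambda,\qquad\tfrac12a^2\le\Lambda.\tag{8}$$

### C. Proof of Theorem 2(a)

Let $A$ be a finite union as in (5), with $\mathbb P_0\{A^a\}>\eta$. We map a substantial part of $A^a$ injectively into $A$ and bound the loss of probability.

*Step 1: A family of injective maps.* Let $i(y)$ be the least maximizer of $\theta_i^\top y-b_i$, and put

$$\theta(y):=\theta_{i(y)},\qquad\tau(y):=\theta(y)^\top\nabla V(y),\qquad W:=\|\nabla V\|^2-\operatorname{tr}\nabla^2V.$$

For $-1<\lambda\le3/5$ and $t\ge0$, define

$$T_{\lambda,t}(y):=y+\lambda\nabla V(y)+t\,\theta(y).$$

The field $\theta$ is a subgradient selection of a convex function, so it is monotone. Hence

$$\big(T_{\lambda,t}(y)-T_{\lambda,t}(y')\big)^\top(y-y')\ge(1-|\lambda|)\|y-y'\|^2,$$

and $T_{\lambda,t}$ is injective. Taking the inner product with $\theta(y)$ shows that

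$$y\in A^a,\quad\lambda\tau(y)+t\ge a\quad\Longrightarrow\quad T_{\lambda,t}(y)\in A.\tag{9}$$

*Step 2: Change of measure.* On each cell $\{i(y)=i\}$, the map agrees with a $C^1$ diffeomorphism of Jacobian $\prod_j(1+\lambda h_j)$, where $h_j\in[-1,1]$ are the eigenvalues of $\nabla^2V(y)$. Taylor's inequality gives

$$V(T_{\lambda,t}(y))-V(y)\le\tfrac12v(\lambda)\|\nabla V\|^2+(1+\lambda)t\tau+\tfrac12t^2.$$

The function $h\mapsto\frac12v(\lambda)h-\ln(1+\lambda h)$ is convex. Its value at $1$ minus its value at $-1$ is

$$\lambda^2-2\sum_{j\ge1}\frac{\lambda^{2j+1}}{2j+1},$$

which is nonnegative for $-1<\lambda\le3/5$. The function is therefore at most $\psi(\lambda)$ on $[-1,1]$. Changing variables cell by cell and using injectivity, we obtain, for every Borel set $S$,

$$\mathbb P_0\{T_{\lambda,t}(S)\}\ge\int_S\exp\Big(-\tfrac12v(\lambda)W-m\psi(\lambda)-(1+\lambda)t\tau-\tfrac12t^2\Big)\,d\mathbb P_0.\tag{10}$$

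*Step 3: Controlling $W$.* Fix an integer $k\ge2$, and let $\mu:=\lambda_*/k\le0.3$. Apply (10) with $\lambda=-\mu$, $t=0$ and $S=\mathbb R^m$. Since $\psi(-\mu)\le2\mu^2$,

$$\int e^{(\mu-\mu^2/2)W}d\mathbb P_0\le e^{2m\mu^2}.$$

By Markov's inequality, $(\mu-\mu^2/2)W\le2m\mu^2+\ell$ outside a set of probability at most $e^{-\ell}=\eta/2$. Moreover, $v_*/2\le2k(\mu-\mu^2/2)$. By (8), there is thus a set $S\subseteq A^a$ with $\mathbb P_0\{S\}\ge\eta/2$ on which

$$\tfrac12v_*W\le8\Lambda/k+2k\ell.\tag{11}$$

*Step 4: Choosing the map.* Let $S_-:=S\cap\{\tau<0\}$. For $j=0,\dots,k$, let $S_j$ consist of those points of $S\setminus S_-$ for which $j$ is the least nonnegative integer with $\lambda_*\tau+ja/k\ge a$. These $k+2$ sets partition $S$.

By (9), the map $T_{0,a}$ sends $S_-$ into $A$. Then (10) and (8) give $\mathbb P_0\{A\}\ge e^{-\Lambda}\mathbb P_0\{S_-\}$.

Similarly, $T_{\lambda_*,t}$ with $t=ja/k$ sends $S_j$ into $A$. Put $a':=a(1+1/k)$. If $j\ge1$, minimality gives $\lambda_*\tau<a'-t$ on $S_j$. Hence

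$$(1+\lambda_*)t\tau+\frac{t^2}2\le\frac{1+\lambda_*}{\lambda_*}a't-\frac{2+\lambda_*}{2\lambda_*}t^2\le\frac{(1+v_*)a'^2}{2v_*}.$$

The same bound is trivial for $j=0$. Since $a'^2\le(1+3/k)a^2$, equations (7), (10) and (11) yield

$$\mathbb P_0\{A\}\ge\exp\big(-\Lambda-11\Lambda/k-2k\ell\big)\,\mathbb P_0\{S_j\}.$$

One of the $k+2$ sets has probability at least $e^{-\ell}/(k+2)$, and $\ln(k+2)\le k\ln2\le k\ell$. Therefore

$$-\ln\mathbb P_0\{A\}\le\Lambda+11\Lambda/k+4k\ell.$$

The choice $k=\lfloor\sqrt{\Lambda/\ell}\rfloor+2$ completes the proof. ∎

### D. Proof of Theorem 2(b) and (c)

*Spherical caps.* Let $Z$ be a coordinate of a uniformly distributed unit vector, and put $\operatorname{cap}(u):=\Pr\{Z>u\}$ for $0\le u<1$. The density of $Z$ at $x$ is proportional to $(1-x^2)^{(m-3)/2}$. The substitution $x^2=u^2+(1-u^2)z^2$ gives

$$\operatorname{cap}(u)=(1-u^2)^{(m-1)/2}\;\mathbb E\frac{Z_+}{\sqrt{Z^2+u^2(1-Z^2)}}.\tag{12}$$

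The expectation is nonincreasing in $u$ and equals $1/2$ at $u=0$. Since $\mathbb EZ^2=1/m$ and $\mathbb EZ^4\le3/m^2$, the Paley–Zygmund inequality gives $\Pr\{Z\ge1/(2\sqrt m)\}\ge3/32$. Consequently,

$$\frac{(1-u^2)^{m/2}}{11(1+2u\sqrt m)}\le\operatorname{cap}(u)\le\tfrac12e^{-(m-1)u^2/2}.\tag{13}$$

For radii $R_0>0$ and $R_1\ge R_0+a$, define

$$b:=\frac{aR_1^2}{R_1^2-R_0^2},\qquad p:=\operatorname{cap}\Big(\frac{b-a}{R_0}\Big),\qquad q:=\operatorname{cap}\Big(\frac b{R_1}\Big).\tag{14}$$

The two arguments $u_0<u_1$ lie in $(0,1)$ and satisfy $u_1^2-u_0^2=a^2/(R_1^2-R_0^2)$. Since $(1-u_1^2)/(1-u_0^2)\le e^{-(u_1^2-u_0^2)}$, equation (12) gives

$$\frac qp\le\exp\Big(-\frac{(m-1)a^2}{2(R_1^2-R_0^2)}\Big).\tag{15}$$

*Random polytopes.* Put $\zeta:=(1-\eta)/4$. Let $R\ge0$ satisfy $\mathbb P_0\{\|\delta\|<R\}\le\zeta$, and let $0\le u<1$. Draw $J:=\lceil\ln(1/\zeta)/\operatorname{cap}(u)\rceil$ independent uniform unit vectors $\theta_i$, and set

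$$A:=\bigcup_{i\le J}\{y:\theta_i^\top y>a+uR\}.\tag{16}$$

A nonzero point of norm at least $R$ lies outside $A^a$ with probability at most $(1-\operatorname{cap}(u))^J\le\zeta$. Thus $\mathbb E[1-\mathbb P_0\{A^a\}]\le(1-\eta)/2$, and Markov's inequality gives

$$\Pr\big\{\mathbb P_0\{A^a\}>\eta\big\}\ge\tfrac12.\tag{17}$$

*Part (b).* Let $u$ and $B$ be as in (6). Take $C_0:=\sqrt{2/\zeta}$ and $R:=(\sqrt m-C_0)_+$. This radius is admissible by Chebyshev's inequality, because $\|\delta\|^2$ has mean $m$ and variance $2m$.

Put $b:=a+uR\ge B-C_0u$. By (6) and (8), $Bu=\sqrt m\,v_*\le3\sqrt{2\Lambda}$. Therefore

$$\frac{b^2}2\ge\frac{B^2}2-3C_0\sqrt{2\Lambda},\qquad\frac{1+2u\sqrt m}{1+b}\le2+2C_0.$$

Now use the union bound, (13), and the inequality $G(b)\le e^{-b^2/2}/(1+b)$. Every realization of (16) satisfies

$$\mathbb P_0\{A\}\le JG(b)\le11\big(1+\ln\zeta^{-1}\big)(2+2C_0)\exp\big(-\Lambda+3C_0\sqrt{2\Lambda}\big).$$

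By (17), some realization is admissible in (3). This proves (b).

*Part (c).* Translate $\mathbb P_0$ to have mean zero, and put $M:=\mathbb E\|\delta\|$. Since $\nabla^2V\succeq I/\kappa$, every 1-Lipschitz function has variance at most $\kappa$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2\kappa)}$ [14]. Integration by parts gives

$$m=\mathbb E\,\delta^\top\big(\nabla V(\delta)-\nabla V(0)\big)\le\mathbb E\|\delta\|^2.$$

The variance bound, applied to the norm and to the coordinates, now yields $m-\kappa\le M^2\le\kappa m$.

For large $m$, use (14) with $R_0=M-m^{1/6}$ and $R_1=M+m^{1/6}$. Form (16) with $R=R_0$ and $u=(b-a)/R_0$. A point of norm at most $R_1$ lies in $A$ with probability at most $Jq$. By (15),

$$\mathbb E\,\mathbb P_0\{A\}\le\exp\Big(-\frac{m^{1/3}}{2\kappa}\Big)+\big(1+\ln\zeta^{-1}\big)\exp\Big(-\frac{(m-1)a^2}{8\sqrt\kappa\,m^{2/3}}\Big).$$

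With probability at least $2/3$, the value $\mathbb P_0\{A\}$ is at most three times this bound. That event meets the event in (17), which proves (c). ∎

### E. Proof of Proposition 1

The stated bound on $\Gamma$ is the maximum over $y$ of the density ratio $\sigma\varphi(y-a)/\varphi(y/\sigma)$. Also $\Gamma\ge1$, as the choice $b=0$ shows.

By monotone convergence, we may take $A$ to be a finite union (5) with distinct normals. We may also assume that $\Gamma\,\mathbb Q_\sigma\{A\}<1$. For $0\le t\le\ln\Gamma$, define $b_i(t)$ by

$$G(b_i(t))=e^tG(b_i/\sigma).$$

Let $K_t:=\{y:\theta_i^\top y\le b_i(t)\text{ for all }i\}$ and $F(t):=1-\mathbb P_0\{K_t\}$. Then $F$ is continuous and $F(0)=\mathbb Q_\sigma\{A\}$. Since $b_i(\ln\Gamma)\le b_i-a$, we also have $F(\ln\Gamma)\ge\mathbb P_0\{A^a\}$.

Fix $t<\ln\Gamma$. Let $g_i(w)$ be the standard Gaussian measure, within $\theta_i^\perp$, of the slice $\{z\in\theta_i^\perp:z+w\theta_i\in K_t\}$. Because $K_t$ is closed, $g_i$ is upper semicontinuous. For small $h>0$,

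$$F(t+h)-F(t)\le\sum_i\int_{b_i(t+h)}^{b_i(t)}\varphi(w)g_i(w)\,dw.$$

The integral of $\varphi$ over the $i$th interval is $(e^h-1)G(b_i(t))$. Hence the upper right derivative of $F$ satisfies

$$D^+F(t)\le\sum_iG(b_i(t))\,g_i(b_i(t)).$$

The $i$th term is the $\mathbb P_0$-probability of the prism

$$\{z+w\theta_i:z\in K_t,\ \theta_i^\top z=b_i(t),\ w>0\}.$$

These prisms lie outside $K_t$. They are disjoint, because the point of $K_t$ nearest to $z+w\theta_i$ is $z$, which determines $\theta_i$. Thus $D^+F\le F$, and Grönwall's inequality gives $F(\ln\Gamma)\le\Gamma F(0)$.

The sample size claim follows from Lemma 1 and Theorem 1 with $\alpha=\eta/\Gamma$. ∎

### F. Proof of Theorem 3

*Part (a).* Use (14) with $R_0=\sqrt{m-1}$ and $R_1=\sigma R_0$. By (13), (15) and the hypotheses,

$$\frac qp\le\frac1E,\qquad p\le\frac12\exp\Big(-\frac{a^2}{2(\sigma^2-1)^2}\Big)\le\frac\eta{2n}.$$

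Put $k:=\lceil n/4\rceil$ and $J:=\lceil8\eta/(kp)\rceil$, so that $8\eta\le kJp\le9\eta$.

*Step 1: The programs.* Independently draw uniform signs $\xi_j\in\{-1,1\}$ and uniform unit vectors $\theta_{ji}$, for $j\le n$ and $i\le J$. Let $h_j(\delta):=\max_i\theta_{ji}^\top\delta/b$. Take $\mathcal X=[-1,1]^n$, $c=(1,\dots,1)$ and

$$f(x,\delta):=\max\Big\{\Big(\frac{\|\delta\|}{R_1}-1\Big)_+,\ \max_j\ \tfrac23\big(\tfrac12-\xi_jx_j\big)_+\big(h_j(\delta)-1\big)_+\Big\}.$$

This function is convex in each argument. Points of $B_\sigma$ impose only constraints of the form $\xi_jx_j\ge1/2$. Hence Assumption 1 holds for such points, and $x=\xi$ is robustly feasible over $B_\sigma$.

*Step 2: Many wrong signs imply infeasibility.* For a set $I$ of $k$ indices, let $Y_I$ be the normalized surface measure of the union of the caps

$$\{\omega:\|\omega\|=1,\ \theta_{ji}^\top\omega>(b-a)/R_0\},\qquad j\in I,\ i\le J.$$

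Since $\eta\le1/8$, we have $\mathbb EY_I\ge1-e^{-8\eta}\ge5\eta$. Changing one direction changes $Y_I$ by at most $p$. The bounded differences inequality therefore gives

$$\Pr\{Y_I\le2\eta\}\le\exp\Big(-\frac{18\eta^2}{kJp^2}\Big)\le e^{-2\eta/p}\le e^{-4n}.$$

Thus all the $Y_I$ exceed $2\eta$, except with probability at most $2^ne^{-4n}<1/8$.

Suppose they do, and let $x$ satisfy $\xi_jx_j\le0$ for all $j$ in some such $I$. Then $A_x^a$ contains every point of norm at least $R_0$ whose direction lies in one of these caps. The median of $\|\delta\|^2$ exceeds $m-1$ [15], so $\mathbb P_0\{A_x^a\}\ge Y_I/2>\eta$. By Lemma 1, $x\notin\mathcal X_\epsilon^r$.

*Step 3: Few signs are observed.* Suppose that $N\le nE/(288\eta)$. Say that a query $z$ *finds* $j$ if $h_j(z)>\|z\|/R_1$. A fixed query does so with probability at most $Jq$. If it does not, the $j$th term of $f(\cdot,z)$ is dominated by the first term throughout $\mathcal X$, since $\frac23(\frac12-\xi_jx_j)_+\le1$.

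Run the method, with the same random seed, on $f$ and on $f$ with its $j$th term deleted. The runs agree until a query finds $j$, and the queries of the second run are independent of $(\theta_{ji})_i$. Therefore

$$\Pr\{j\text{ is found}\}\le NJq\le\frac{36N\eta}{nE}\le\frac18.$$

By Markov's inequality, with probability at least $3/4$, at least $n/2$ indices are never found.

Condition on the directions, the seed, the set of found indices and their signs. Changing the other signs does not change the run, so they remain independent and uniform while $\hat x$ is fixed. With conditional probability at least $1/2$, at least half of them satisfy $\xi_j\hat x_j\le0$.

Hence $\hat x$ has at least $k$ wrong signs with probability at least $3/8$. By Step 2, it is infeasible with probability greater than $1/4$. The same then holds for some fixed program in the family, which proves (a).

*Part (b).* By Proposition 1, we can choose $\sigma'\in(1,\sigma)$ whose constant $\Gamma$ is at most $\Gamma':=\frac54\sigma E$. Put $\alpha:=\eta/(2\Gamma')$. For large $m$, the law of large numbers gives $\mathbb Q_{\sigma'}\{\delta\notin B_\sigma\}\le\alpha$.

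Draw

$$N=\Big\lceil\frac2\alpha(n+\ln4)\Big\rceil\le\frac{5\sigma(n+2)E}{\eta}$$

samples of $\mathbb Q_{\sigma'}$, omit those outside $B_\sigma$, and solve (2). This program is a relaxation of the robust counterpart, which gives the cost bound.

Apply Theorem 1 to the function $f(x,\delta)\mathbf 1\{\delta\in B_\sigma\}$. With probability at least $3/4$, we obtain $\mathbb Q_{\sigma'}\{A_{\hat x}\}\le2\alpha$. Proposition 1 then gives $\mathbb P_0\{A_{\hat x}^a\}\le\eta$, and Lemma 1 completes the proof. ∎

## References

[1] S.-H. Tseng, E. Bitar, and A. Tang, "Random convex approximations of ambiguous chance constrained programs," in *Proc. 55th IEEE Conference on Decision and Control*, 2016.

[2] E. Erdoğan and G. Iyengar, "Ambiguous chance constrained problems and robust optimization," *Mathematical Programming*, vol. 107, pp. 37–61, 2006.

[3] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM Journal on Optimization*, vol. 19, pp. 1211–1230, 2008.

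[4] G. C. Calafiore, "On the expected probability of constraint violation in sampled convex programs," *Journal of Optimization Theory and Applications*, vol. 143, pp. 405–412, 2009.

[5] H. Lam and F. Li, "Parametric scenario optimization under limited data: A distributionally robust optimization view," arXiv:1904.11626, 2019.

[6] G. C. Calafiore, "Simultaneous risk certification and robustness to distributional shift for scenario decisions," arXiv:2612.41884.

[7] K. Ball, "The reverse isoperimetric problem for Gaussian measure," *Discrete & Computational Geometry*, vol. 10, pp. 411–420, 1993.

[8] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics, vol. 1807. Springer, 2003, pp. 169–187.

[9] S. Nadimpalli and C. Pascale, "On the maximal Gaussian perimeter of convex sets, revisited," arXiv:2508.20079, 2025.

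[10] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 2006.

[11] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, "Decision scaling for rare chance-constrained programs," arXiv:2603.17344, 2026.

[12] A. Klivans, R. O'Donnell, and R. A. Servedio, "Learning geometric concepts via Gaussian surface area," in *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 2008, pp. 541–550.

[13] X. Chen, A. De, S. Nadimpalli, R. A. Servedio, and E. Waingarten, "Lower bounds for convexity testing," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2025, pp. 446–488.

[14] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014, chs. 4–5.

[15] J. Chen and H. Rubin, "Bounds for the difference between median and mean of gamma and Poisson distributions," *Statistics & Probability Letters*, vol. 4, pp. 281–283, 1986.
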